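# Hidden Edges in Greedy Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The global greedy algorithm of Johnson, Jalali and Ravikumar stops when no single edge improves the joint Gaussian likelihood by more than a threshold. We ask how small the best improvement can be while strong edges are still missing. For bounded eigenvalues, degree $d$ and edge weights at least $\beta\lesssim d^{-1/2}$, the worst case is of order $\min(\beta,1/d)^2$, compared with $\beta^2$ for nodewise regression. We also find the sharp Kullback–Leibler loss per missing edge, and show that the worst submodularity ratio of the missing edges is of order $d^{-1/2}$. We then construct models with all eigenvalues in $[0.99,1.01]$ on which the algorithm, started from the empty graph, fails for *every* threshold with order $d^2\log p$ samples. Neighborhood greedy learns the same models from order $d^{4/3}\log p$ samples. In particular, the $O(d\log p)$ guarantee proposed for the global algorithm does not hold under eigenvalue conditions. We prove a matching upper bound on a class containing these models.

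## 1 Introduction

*Greedy covariance selection.* Learning a Gaussian graphical model one edge at a time goes back to Dempster [1]. Johnson, Jalali and Ravikumar [2] proposed two high-dimensional versions, built on the forward–backward method of [3, 4]. The global version works with the joint likelihood, and the neighborhood version with one regression per node. Their sparsistency theorems for the two have the same form.

*State of the art: restricted strong convexity.* Such theorems rest on the principle that if strong edges are missing, one of them offers a large gain. This holds in well-conditioned regression, where Das and Kempe [5] quantified it by the submodularity ratio. Elenberg et al. [6] extended it to all restricted strongly convex and smooth losses. However, the log-determinant loss is strongly convex only on bounded sets. For this reason Loh and Wainwright [7] constrain the spectral norm of their estimator, and the coordinate descent rates of Bond, Gauthier and Strokorb [8] depend on eigenvalues over a sublevel set. The greedy fits obey no such constraint.

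*Known obstructions.* Jog and Loh [9] bound the Kullback–Leibler loss from one missing edge, and show that it need not grow when more are missing. Kelner et al. [10] give hard instances for nodewise greedy methods. Both constructions are ill conditioned.

*Our results.* We ask whether strong edges can hide from the forward step in a *well-conditioned* model. They can, because the fit on a subgraph may have one very large eigenvalue. Theorems 1 and 2 determine the size of this effect up to constants. Theorem 3 follows the algorithm from the empty graph into such a subgraph, with sampling noise present. Theorem 4 gives a corrected sparsistency guarantee.

## 2 Problem Setup

### 2.1 Gaussian graphical models

We observe $n$ independent samples from $N(0,\Sigma^*)$ in $\mathbb R^p$, with sample covariance $\widehat\Sigma$. Let $\Theta^*=(\Sigma^*)^{-1}$, let $E^*$ be its edge set, and put $\lambda=\sqrt{\log(p)/n}$. The *population case* is $\widehat\Sigma=\Sigma^*$.

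We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The loss is
$$\mathcal L(\Theta)=\langle\Theta,\widehat\Sigma\rangle-\log\det\Theta .$$
For a graph $F$, the *fit* $\Theta_F$ minimizes $\mathcal L$ over positive definite matrices supported on $F$ and the diagonal. Put
$$\ell(F)=\mathcal L(\Theta_F),\qquad W_F=\Theta_F^{-1},\qquad G_F=\nabla\mathcal L(\Theta_F)=\widehat\Sigma-W_F .$$
The fit is characterized by the vanishing of $G_F$ on $F$ and the diagonal.

### 2.2 Forward backward greedy

The *gain* of a pair $e\notin F$ is the largest decrease of $\mathcal L$ obtained by changing only the symmetric entry $e$ of $\Theta_F$. The *cost* of $e\in F$ is the increase caused by setting that entry to zero.

Fix $\nu\in(0,1)$ and $\epsilon_S>0$. Algorithm 1 of [2] starts at $F=\emptyset$, refits after every change, and repeats two steps.

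- **Forward.** If all gains are at most $\epsilon_S$, stop. Otherwise add a pair of largest gain, and store that gain as $\delta^{(|F|)}$, where $|F|$ is the new size.
- **Backward.** While the smallest cost is at most $\nu\delta^{(|F|)}$, delete an edge of smallest cost.

The indexing of $\delta$ is that of [3]. For standardized data, $\Theta_\emptyset$ is the initialization $I$ of [2]. Ties are broken by any fixed rule.

The potential
$$\ell(F)+\nu\textstyle\sum_{j\le|F|}\delta^{(j)}\tag{1}$$
never increases, and it drops by at least $(1-\nu)\epsilon_S$ at each addition. So the algorithm terminates when $\widehat\Sigma\succ0$. Its output is *$\epsilon_S$-stable*: all gains are at most $\epsilon_S$, and all costs exceed $\nu\epsilon_S$. The threshold affects only when the algorithm stops.

## 3 Gains of Missing Edges

**Assumption.** $\Theta^*$ belongs to the class $\mathcal M(d,\beta,\kappa)$. That is, its eigenvalues lie in $[1/\kappa,\kappa]$, each row has at most $d$ non-zero entries, and $|\Theta^*_e|\ge\beta$ for $e\in E^*$.

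Positive constants $c,C$ may change from line to line. They depend only on $\kappa$ unless stated otherwise. Let $\phi(x)=x-\log(1+x)$.

**Lemma 1.** *For $e=\{i,j\}$ put $\sigma=(\widehat\Sigma_{ii}\widehat\Sigma_{jj})^{1/2}$, $g=(G_F)_e/\sigma$ and $w=(W_F)_e/\sigma$. If $e\notin F$, its gain is at least $g^2/8$, and equals $(1+O(|g|))g^2/(1+w^2)$ as $g\to0$. If $e\in F$ and $\alpha=\sigma|(\Theta_F)_e|\le1/4$, its cost lies in $[\alpha^2/2,4\alpha^2]$.*

*Proof.* Adding $x/\sigma$ to the entry $e$ multiplies the determinant by $(1+xw)^2-x^2$. The loss therefore changes by the convex function
$$2xg+\phi(x(w+1))+\phi(x(w-1)).$$
Here $|w|\le1$ and $|g|\le2$, and $y^2/4\le\phi(y)\le y^2$ for $|y|\le1/2$. Taking $x=-g/8$ gives the first claim, and Taylor expansion gives the second. For the third, take $g=0$ and $|x|=\alpha$. ∎

The next lemma replaces restricted strong convexity. It applies the familiar quadratic-then-linear growth of $\phi$ to each eigenvalue, and it allows the reference matrix one large eigenvalue.

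For $m\times m$ matrices $\Theta,\widetilde\Theta\succ0$, put $v=\mathbf 1/\sqrt m$ and
$$\Delta=\Theta-\widetilde\Theta,\qquad K=\mathcal L(\Theta)-\mathcal L(\widetilde\Theta)-\langle\nabla\mathcal L(\widetilde\Theta),\Delta\rangle .$$
For a graph $T$ with maximum degree $D_T$ and adjacency spectral radius $\rho_T$, and a parameter $t\ge0$, put
$$\Psi(T,\theta)=\frac{1+tD_T/m}{\theta}+\rho_T .$$
Recall that $\rho_T\le\min(D_T,\sqrt{2|T|})$.

**Lemma 2.** *Suppose $\widetilde\Theta\preceq\kappa(I+tvv^T)$. Suppose also that either $t=0$, or $t\ge1$ and at least half the entries of $\Delta$ vanish. If $|\Delta_e|\ge\theta$ for all $e\in T$, then*
$$\sum_{e\in T}|\Delta_e|\le C\,\Psi(T,\theta)\,K .$$

*Proof.* Write $Q=(I+tvv^T)^{1/2}=I+\sigma vv^T$, so that $\sigma\le\sqrt t$. Put $R=Q^{-1}\widetilde\Theta Q^{-1}\preceq\kappa I$. The eigenvalues $x_i>-1$ of $R^{-1/2}Q^{-1}\Delta Q^{-1}R^{-1/2}$ satisfy $K=\sum_i\phi(x_i)$. We have $\phi(x)\ge x^2/4$ for $x\le1$, and $\phi(x)\ge x/4$ for $x>1$. Splitting the spectrum at $1$ gives $Q^{-1}\Delta Q^{-1}=\Delta_1+\Delta_2$ with
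$$\|\Delta_1\|\le\kappa,\qquad\|\Delta_1\|_F\le2\kappa\sqrt K,\qquad\Delta_2\succeq0,\qquad\operatorname{tr}\Delta_2\le4\kappa K.\tag{2}$$
With $u=\sigma(\Delta_1+\Delta_2)v$ and $\xi=\sigma v^Tu$,
$$\Delta=\Delta_1+\Delta_2+vu^T+uv^T+\xi vv^T .$$

Suppose $t\ge1$. We have $\|\Delta_2v\|^2\le(\operatorname{tr}\Delta_2)\,v^T\Delta_2v$ and $\sigma^2v^T\Delta_2v\le|\xi|+\kappa t$. Hence
$$\|u\|\le C\sqrt{(t+|\xi|)K}.$$
Let $X$ have entries $1/m$ where $\Delta$ vanishes, and $0$ elsewhere. Then $\|X\|_F\le1$, $v^TXv\ge1/2$ and $\langle X,\Delta\rangle=0$. Hence
$$|\xi|\le C(\sqrt K+K+\|u\|).$$
The last two bounds give $|\xi|+\|u\|\le C(\sqrt{tK}+K)$. This also holds for $t=0$, when $u$ and $\xi$ vanish. Thus
$$\Delta=\Delta_1+\Delta_2+vy^T+yv^T,\qquad\|y\|\le C(\sqrt{tK}+K).$$

Now sum absolute values over $T$. The first term contributes at most $C\sqrt{|T|K}$. The second contributes at most $\rho_T\operatorname{tr}\Delta_2$, because $|(\Delta_2)_{ij}|^2\le(\Delta_2)_{ii}(\Delta_2)_{jj}$. The last two contribute at most $\|A_Tv\|\|y\|$, where the adjacency matrix $A_T$ satisfies $\|A_Tv\|\le\min(\rho_T,\sqrt{2|T|D_T/m})$. Therefore
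$$\sum_T|\Delta_e|\le C\sqrt{|T|(1+tD_T/m)K}+C\rho_TK .$$
Substitute $|T|\le\theta^{-1}\sum_T|\Delta_e|$ and solve for the sum. ∎

**Lemma 3.** *Let $F$ be $\epsilon$-stable with $\epsilon\le1/4$, and suppose $\max_i\widehat\Sigma_{ii}\le\kappa$. Let $S$ be a graph with $|(\Theta_S)_e|\ge\theta$ on $S$. Suppose the first two hypotheses of Lemma 2 hold for $\Theta=\Theta_F$ and $\widetilde\Theta=\Theta_S$. Then $F=S$ provided that*
$$\sqrt\epsilon\,\Psi(S,\theta)\le c\qquad\text{and}\qquad\|G_S\|_\infty\Psi(F,\sqrt{\nu\epsilon})\le c .$$

*Proof.* By Lemma 1, $\|G_F\|_\infty\le C\sqrt\epsilon$, and $|(\Theta_F)_e|\ge c\sqrt{\nu\epsilon}$ on $F$. Convexity gives
$$K\le\langle G_F-G_S,\Delta\rangle\le2\|G_F\|_\infty\sum_{S\setminus F}|\Delta_e|+2\|G_S\|_\infty\sum_{F\setminus S}|\Delta_e| .\tag{3}$$
By Lemma 2, the right side is at most $K/2$. So $K=0$ and $\Theta_F=\Theta_S$. Each fit is non-zero on all of its edges, so $F=S$. ∎

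**Theorem 1 (Visibility of Missing Edges).** *In the population case, let $F$ be any graph with $M=E^*\setminus F\ne\emptyset$. Then:*

- **(a) Best gain:** $\max_{e\in M}\operatorname{gain}(e)\ge c\min(\beta,1/d)^2$.
- **(b) Loss per edge:** $\ell(F)-\ell(E^*)\ge c\,|M|\,\beta\min(\beta,1/d)$.
- **(c) Weak submodularity:** $\sum_{e\in M}\operatorname{gain}(e)\ge c\,d^{-1/2}\,(\ell(F)-\ell(E^*))$.

*In particular, the algorithm returns $E^*$ whenever $\epsilon_S<c\min(\beta,1/d)^2$.*

*Proof.* Take $\Theta=\Theta_F$, $\widetilde\Theta=\Theta^*$ and $t=0$, so that $K=\ell(F)-\ell(E^*)>0$. Lemma 2 gives
$$\beta|M|\le\sum_M|\Delta_e|\le C(\beta^{-1}+d)K,$$
which proves (b). Convexity gives $K\le2\sum_M(G_F)_e\Delta_e$. Hence $\max_M|(G_F)_e|\ge c/(\beta^{-1}+d)$, and Lemma 1 yields (a).

For (c), let $X$ be the restriction of $\Theta^*$ to $M$. Its rows have $\ell_1$ norm at most $\kappa\sqrt d$, so $\|X\|\le\kappa\sqrt d$. By (2),
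$$\|X\|_F^2=-\langle X,\Delta\rangle\le C\|X\|_F\sqrt K+C\sqrt d\,K .$$
Thus $\|X\|_F^2\le C\sqrt d\,K$. Cauchy–Schwarz now gives $K^2\le C\sqrt d\,K\sum_M(G_F)_e^2$, and Lemma 1 yields (c).

For small $\epsilon_S$, the output contains $E^*$ by (a). Its fit is then $\Theta^*$, so any false edge would have zero cost, contradicting stability. ∎

## 4 Models with Hidden Edges

We use the classical symplectic graphs (see [11]). Let $q$ be a power of $2$, let $h\ge2$, and equip $\mathbb F_q^{2h}$ with a non-degenerate alternating form. The vertices are its one-dimensional subspaces. Set $B_{xy}=1$ if $x$ and $y$ are orthogonal, and $B_{xy}=0$ otherwise. Let $A$ be the graph with adjacency matrix $B-I$. Put
$$m=\frac{q^{2h}-1}{q-1},\qquad b=\frac{q^{2h-1}-1}{q-1},\qquad k=q^{h-1}.$$
There are $m$ vertices, $B$ has row sums $b$, and $m-b=qk^2$. Intersecting two hyperplanes gives
$$B^2=k^2I+(b-k^2)\mathbf 1\mathbf 1^T.\tag{4}$$
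Hence $B=b\,vv^T+kU$, where $Uv=0$ and $U^2=P:=I-vv^T$.

For $10^3/k\le\eta\le10^{-3}$, define
$$\Theta^\circ=I+\frac\eta kB,\qquad\Sigma^\circ=(\Theta^\circ)^{-1},\qquad\Sigma^*=\Sigma^\circ+\frac{\mathbf 1\mathbf 1^T-B}{m-b}.\tag{5}$$
The last term has entries of size $O(1/m)$, yet it removes the large eigenvalue of $\Theta^\circ$. To reach dimension $p$, we append independent standard normal variables.

**Lemma 4.** *The eigenvalues of $\Sigma^*$ in (5) lie in $[0.99,1.01]$. Its graph $E^*$ is complete on the $m$ vertices, and $\eta/(2qk)\le|\Theta^*_e|\le2\eta/k$ on $E^*$. In the population case, $\Theta_A=\Theta^\circ$, and*
$$\ell(A)-\ell(A\cup\{e\})\le C/m^2\qquad\text{for all }e\notin A .$$

*Proof.* Put $\omega=(1+\eta b/k)^{-1}\le10^{-3}$ and $\eta'=\eta+(1-\eta^2)/(qk)\le1.001\eta$. Then
$$\Sigma^\circ=\omega vv^T+\frac{P-\eta U}{1-\eta^2},\qquad\Sigma^*=(1+\omega)vv^T+\frac{P-\eta'U}{1-\eta^2},$$
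which gives the eigenvalue bound. With $\gamma=(1-\eta^2)/(1-\eta'^2)$,
$$\Theta^*=\frac{vv^T}{1+\omega}+\gamma(P+\eta'U).$$
An off-diagonal entry of $\Theta^*$ is therefore within $1/m$ of $\gamma\eta'(B_{xy}-b/m)/k$. The latter has modulus at least $\eta b/(mk)\ge10^3/m$. Since $0.9/q\le b/m\le1/q$, the entry bounds follow.

The matrices $\Sigma^\circ$ and $\Sigma^*$ agree on $A$ and the diagonal, so $\Theta_A=\Theta^\circ$.

By (4), any two vertices have $(q-1)k^2\ge2$ common neighbors in the complement of $A$. So $e$ lies on a four-cycle of that complement. Let $Y$ be symmetric with entries $\pm1/(m-b)$ alternating around the cycle, positive at $e$, and zero elsewhere. Then $Yv=0$ and $\langle\Theta^\circ,Y\rangle=0$. Since $\Theta^\circ\preceq2I$ on $v^\perp$, we get $\Sigma^\circ+Y\succ0$ and
$$\log\det(\Sigma^\circ+Y)\ge\log\det\Sigma^\circ-4\|Y\|_F^2 .$$
Moreover, $\Sigma^\circ+Y$ agrees with $\Sigma^*$ on $A\cup\{e\}$ and the diagonal. Hence
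$$\ell(A\cup\{e\})\ge m+\log\det(\Sigma^\circ+Y)\ge\ell(A)-32/(m-b)^2 .$$
Pairs involving an appended variable have zero gradient and give no improvement. ∎

**Theorem 2 (Hidden Edges).** *Let $C/d\le\beta\le c/\sqrt d$ and $p\ge d$. There are $\Theta^*\in\mathcal M(d,\beta,2)$ and $A\subset E^*$, with $|E^*\setminus A|\ge|E^*|/2\asymp d^2$, such that in the population case:*

- **(a) No useful addition:** *adding any pair to $A$ lowers the loss by at most $C/d^2$, even after a full refit.*
- **(b) No cheap deletion:** *every edge of $A$ has cost at least $c\beta^2$.*
- **(c) Total loss:** $\ell(A)-\ell(E^*)\asymp\beta d$.

*Proof.* Take $q=2$, the largest $m=4k^2-1\le d$, and $\eta=4k\beta$. Lemma 4 gives (a), and Lemma 1 gives (b). The lower bound in (c) is Theorem 1(b). For the upper bound, concavity gives
$$\ell(A)-\ell(E^*)=\log\det\Sigma^\circ-\log\det\Sigma^*\le\langle\Theta^*,\Sigma^\circ-\Sigma^*\rangle\le C\beta m .\qquad∎$$

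Thus parts (a) and (b) of Theorem 1 are sharp throughout this range. For smaller $\beta$, a single edge shows sharpness. Taking $\beta\asymp d^{-1/2}$ shows that part (c) is sharp.

## 5 Greedy Gaussian MLE from Samples

Let $\Xi=\widehat\Sigma-\Sigma^*$. For a fixed matrix $X$ and $\lambda\le1$, Bernstein's inequality gives
$$|\langle X,\Xi\rangle|\le C\lambda\|X\|_F\quad\text{with probability at least }1-p^{-5}.\tag{6}$$

### 5.1 The algorithm reaches the stalled graph

We now use (5) with $h=2$ and a small fixed $\eta$. Then $q=k$ and
$$m=k^3+k^2+k+1,\qquad b=k^2+k+1,\qquad d=m,\qquad\beta\ge\tfrac12\eta\,m^{-2/3}.$$

**Assumption.** $p\ge m^2$ and $\lambda\le160/m$.

Limits in this subsection are taken as $m\to\infty$, uniformly over such $n$ and $p$. Note that $n/m^2\to\infty$. Matrices refer to the $m\times m$ block.

**Lemma 5.** *With probability $1-o(1)$,*
$$\|\Theta_A-\Theta^\circ\|=o(1/k)\qquad\text{and}\qquad\|G_A\|_\infty\le1.6\lambda+2/m .$$

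*Proof.* Let $\Pi$ restrict a matrix to the support of $B$. On symmetric matrices with that support, define $H(X)=\Pi(\Sigma^\circ X\Sigma^\circ)$. We have $\Sigma^\circ\succeq P/2$ and $\|Xv\|^2\le(b/m)\|X\|_F^2$. Therefore
$$\langle X,H(X)\rangle\ge\|PXP\|_F^2/4\ge\|X\|_F^2/8 .$$

Put $Y=-H^{-1}\Pi\Xi$. It is an average of independent centered matrices $Y_1,\dots,Y_n$. For fixed vectors $x,z$, we can write $x^TYz=\langle X,\Xi\rangle$ with $\|X\|_F\le8\|\Pi(xz^T)\|_F$. Also
$$\textstyle\sum_i\|\Pi(e_iz^T)\|_F^2=b\|z\|^2.\tag{7}$$
It follows that $\|\mathbb EY_1^2\|\le Cb$. Since $\mathbb E\|Y_1\|_F^4\le Cm^4$, expanding the fourth power gives
$$\mathbb E\operatorname{tr}Y^4\le C(mb^2/n^2+m^4/n^3)=o(k^{-5}).$$
So $r:=\|Y^2\|_F=o(k^{-5/2})$ with probability $1-o(1)$.

We locate the fit by a fixed point argument, as in [12]. For $\|\Delta\|\le1/2$,
$$(\Theta^\circ+\Delta)^{-1}=\Sigma^\circ-\Sigma^\circ\Delta\Sigma^\circ+R(\Delta),\qquad0\preceq R(\Delta)\preceq3\Sigma^\circ\Delta^2\Sigma^\circ .$$
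Thus $\|R(Y+Z)\|_F\le C(r+\|Z\|_F^2)$, and the map $Z\mapsto H^{-1}\Pi R(Y+Z)$ preserves a Frobenius ball of radius $Cr$. Brouwer's theorem gives a fixed point $Z$. The inverse of $\Theta^\circ+Y+Z$ then agrees with $\widehat\Sigma$ on the support of $B$, so $\Theta_A=\Theta^\circ+Y+Z$. Since $\|Y\|\le\sqrt r$, the first claim follows.

Now let $B_{ij}=0$, and let $s_i$ denote column $i$ of $\Sigma^\circ$. The squared entries of $\Sigma^\circ$ are bounded by the entries of $CN$, where $N=I+k^{-2}B+k^{-4}\mathbf 1\mathbf 1^T$. By (4), $(B^2)_{ij}=k+1$ and $(B^3)_{ij}=(k+1)b$. Therefore
$$\|\Pi(s_is_j^T)\|_F^2\le C(NBN)_{ij}\le C/k .$$
Consider the three terms in
$$(W_A-\Sigma^\circ)_{ij}=-s_i^TYs_j-s_i^TZs_j+R(Y+Z)_{ij}.$$
The first is $O(\lambda/\sqrt k)$ by (6), and the second is $O(r/\sqrt k)$. By (6) and (7), the third is at most $3\max_l\|(Y+Z)s_l\|^2=O(b\lambda^2+r^2)$ in modulus. All three are $o(1/m)$. Hence, uniformly over these pairs,
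$$(G_A)_{ij}=\Xi_{ij}+(1+o(1))/m .$$

Finally, $\Xi_{ij}$ averages sub-exponential variables of variance at most $1.03$. Bernstein's inequality gives $\mathbb P(|\Xi_{ij}|>1.6\lambda)\le2p^{-1.2}$ for large $m$. A union bound over at most $m^2\le p$ pairs finishes the proof. ∎

**Theorem 3 (Global Greedy Stalls).** *For each $\nu\in(0,1)$ there is $\eta>0$ such that, under the assumption above, the following hold with probability $1-o(1)$.*

- **(a) False exclusions:** *for every $\epsilon_S\ge C/m^2$, the output misses more than half of $E^*$.*
- **(b) No successful threshold:** *if also $\lambda\ge20/m$, then no $\epsilon_S>0$ makes the algorithm return $E^*$.*

*Proof.* We work on the event of Lemma 5. We may also assume that $\|\Xi\|=o(1)$ on the block, and that all $p^2$ entries of $\Xi$ are $O(\lambda)$.

Call a pair *outer* if it involves an appended variable. While no outer pair has been added, $W_F$ vanishes on all outer pairs. Their gains therefore do not depend on $F$. Let $\delta_{\rm out}\le C\lambda^2$ be the largest of them.

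We first run the algorithm with threshold $\tau^2$, where $\tau=\zeta/k^2$ and $\zeta$ is a small constant. Since $\delta_{\rm out}=o(\tau^2)$, this run stays inside the block. Below, $C$ is independent of $\zeta$, $\eta$ and $\nu$, and $k$ is large in terms of them.

*Step 1: the run stays sparse.* Suppose the graph has $s$ edges at some moment. For $j\le s$, let $F_j$ be the last graph with $j$ edges up to that moment. For $j<s$, the step taken from $F_j$ is an addition, with some gain $\delta_j>\tau^2$. The first $j+1$ stored gains then remain unchanged until $F_{j+1}$. Monotonicity of (1) gives
$$\ell(F_{j+1})\le\ell(F_j)-\delta_j .$$

Put $u_j=\ell(F_j)-\ell(A)$ and $\Lambda=\sum_{x\ne y}|(\Theta_A)_{xy}|\le C\eta k^4$. By convexity, $u_j\le\Lambda\|G_{F_j}\|_\infty$. Lemma 1 then gives $u_{j+1}\le u_j-cu_j^2/\Lambda^2$ whenever $u_j>0$. This standard greedy recursion (see [13]) yields $u_j\le C\Lambda^2/j$. In the other direction,
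$$u_j\ge\mathcal L(\widehat\Sigma^{-1})-\ell(A)\ge\langle G_A,\widehat\Sigma^{-1}\rangle\ge-C\sqrt m,$$
because $\|G_A\|_F\le C$. At $j=\lceil\Lambda/\tau\rceil$, if it is reached, we have $u_j\le C\Lambda\tau$. Each later index lowers $u_j$ by at least $\tau^2$. Hence
$$s\le C\Lambda/\tau+C\sqrt m/\tau^2\le C(\eta/\zeta)\,m^2 .\tag{8}$$

*Step 2: the run ends exactly at $A$.* Let $F$ be its output. We apply Lemma 3 with $S=A$, $\kappa=2$, $t=\eta k$ and $\theta=\eta/(2k)$. Lemma 5 gives $\Theta_A\preceq2(I+tvv^T)$, and $|(\Theta_A)_e|\ge\theta$ on $A$. If $\eta/\zeta$ is small, (8) shows that at least half the entries of $\Theta_F-\Theta_A$ vanish. Using $\|G_A\|_\infty\le C/m$ and $\rho_F\le\sqrt{2|F|}$, we get
$$\tau\Psi(A,\theta)\le C\zeta,\qquad\|G_A\|_\infty\Psi(F,\sqrt\nu\,\tau)\le\frac{C\eta}{\zeta\sqrt\nu}+C\sqrt{\eta/\zeta}.$$
Choose $\zeta$ small, and then $\eta$ small. Lemma 3 gives $F=A$.

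*Step 3: other thresholds.* Let $\delta_{\rm in}$ be the largest gain at $A$ inside the block. By Lemmas 1 and 5, $\delta_{\rm in}\le C/m^2$. If $\epsilon_S\ge\max(\delta_{\rm in},\delta_{\rm out})$, the algorithm follows the run above and stops at $A$ or earlier. By (8), it has then found fewer than half of the true edges. This proves (a).

Now suppose $\lambda\ge20/m$. Then $\|G_A\|_\infty\le1.7\lambda$, so Lemma 1 gives $\delta_{\rm in}\le3\lambda^2$.

The appended variables form at least $p^2/10$ pairs. Their sample correlations are pairwise independent, with density proportional to $(1-x^2)^{(n-3)/2}$. Each squared correlation exceeds $3.6\lambda^2$ with probability $p^{-1.8+o(1)}$. By Chebyshev's inequality, one of them does so with probability $1-o(1)$. Lemma 1 then gives $\delta_{\rm out}\ge3.5\lambda^2>\delta_{\rm in}$.

So if $\epsilon_S\ge\delta_{\rm out}$, the algorithm stalls as in (a). If $\epsilon_S<\delta_{\rm out}$, then $E^*$ is not stable and cannot be the output. ∎

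**Corollary 1.** *Let $p\ge d^2$ and $C\log p\le n\le c\,d^2\log p$, with constants depending on $\nu$. Put $\beta=c(\log(p)/n)^{1/3}$. For some model in $\mathcal M(d,\beta,1.02)$, with probability at least $0.99$, no threshold recovers $E^*$.*

*Proof.* Take the least admissible $m\ge20/\lambda$. Consecutive admissible values differ by a factor below $8$, so $m\le160/\lambda\le d$. Apply Theorem 3(b). ∎

### 5.2 A matching guarantee

We return to a general $\Theta^*\in\mathcal M(d,\beta,\kappa)$.

**Lemma 6.** *If $E^*$ is chordal and $d\lambda\le c$, then with probability at least $1-C/p$,*
$$\|\Theta_{E^*}-\Theta^*\|_\infty+\|G_{E^*}\|_\infty\le C\lambda .$$

*Proof.* Order the vertices so that the earlier neighbors of each vertex form a clique. Then $\Theta^*=(I-\Gamma)^T\Omega(I-\Gamma)$. Row $i$ of $\Gamma$ regresses variable $i$ on its earlier neighbors, and $\Omega$ is the diagonal matrix of inverse residual variances. The fit has the same form, with least squares estimates $\Gamma+Z$ and $\widetilde\Omega$ [14]. Both $I-\Gamma$ and its inverse $V$ have norm at most $\kappa$. Chi-squared tail bounds give $\|\widetilde\Omega-\Omega\|\le C\lambda$.

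Given the data on the earlier variables, row $i$ of $Z$ is centered Gaussian. Its covariance is at most $(C/n)I$ if the sample covariance of its regressors is at least $I/(2\kappa)$. This condition is determined by the earlier variables, and by (6) it holds for all rows with probability at least $1-p^{-3}$. Replace a row by zero when the condition fails. For fixed $x,y$, the sum $x^TZy$ then has conditionally Gaussian martingale increments, with total variance at most $C\|x\|^2\|y\|^2/n$. Consequently
$$|x^TZy|\le C\lambda\|x\|\|y\|$$
holds simultaneously for any prescribed $O(p^2)$ pairs, with the required probability.

The rows and columns of $Z$ have fixed supports of size at most $d$, so $\|Z\|\le Cd\lambda$. Restricting $x$ to these supports also gives $\|Zx\|+\|Z^Tx\|\le C\sqrt d\,\lambda\|x\|$ for any prescribed $O(p)$ vectors.

The matrix $\widetilde V=(I-\Gamma-Z)^{-1}$ has bounded norm, and
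$$\widetilde V=V+VZ\widetilde V=V+VZV+VZ\widetilde VZV .$$
Expand $\Theta_{E^*}$ and $W_{E^*}=\widetilde V\widetilde\Omega^{-1}\widetilde V^T$ around their true values. Replacing $\widetilde\Omega$ by $\Omega$ changes each entry by $O(\lambda)$. The terms linear in $Z$ have the form $x^TZy$ with fixed bounded vectors, so they are $O(\lambda)$. Each remaining term is bounded by a constant times a product of two norms $\|Zx\|$ or $\|Z^Tx\|$, so it is $O(d\lambda^2)=O(\lambda)$. Together with $\|\Xi\|_\infty\le C\lambda$, this proves the lemma. ∎

**Theorem 4 (Global Greedy Sparsistency).** *Let $E^*$ be chordal, let $D\ge d$, and suppose that*
$$n\ge CD^2\log p,\qquad C\log(p)/n\le\epsilon_S\le c\min(\beta,1/d)^2,$$
*with constants depending on $\kappa$ and $\nu$. With probability at least $1-C/p$:*

- **(a) No spurious stable graph:** *every $\epsilon_S$-stable graph of maximum degree at most $D$ equals $E^*$.*
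- **(b) Exact recovery:** *if every component of $E^*$ has at most $D$ vertices, the algorithm returns $E^*$.*

*Proof.* By Lemma 6, $\Theta_{E^*}\preceq2\kappa I$, and its entries on $E^*$ have modulus at least $\beta/2$. Apply Lemma 3 with $t=0$ and with $2\kappa$ in place of $\kappa$. Its conditions reduce to
$$\sqrt{\epsilon_S}\,(2/\beta+d)\le c,\qquad\lambda\big((\nu\epsilon_S)^{-1/2}+D\big)\le c,$$
and both hold. This gives (a).

For (b), as long as the current graph respects the components, pairs joining different components have gain at most $C\lambda^2\le\epsilon_S$. So none is ever added. Each diagonal block of $\widehat\Sigma$ is positive definite, so the algorithm terminates, and (a) applies. ∎

## 6 Comparisons to Related Methods

### 6.1 Sample complexity

For designs with bounded sparse eigenvalues, Zhang [3] shows that forward–backward regression recovers the support when $C\log(p)/n\le\epsilon_S\le c\beta^2$. Applied at each node, this learns $\mathcal M(d,\beta,\kappa)$ from $O((d+\beta^{-2})\log p)$ samples.

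Let $p\ge d^2$ and $1/d\le\beta\le c\,d^{-2/3}$. Consider the chordal models in $\mathcal M(d,\beta,2)$ whose components have at most $d$ vertices. By Corollary 1 and Theorem 4, the sample complexity of the global algorithm on this class is $\Theta(d^2\log p)$. This is the order obtained for the graphical Lasso under irrepresentability [12].

### 6.2 Minimum non-zero values

Neighborhood greedy succeeds once $\beta\gtrsim(\log(p)/n)^{1/2}$. The global algorithm can fail at $\beta\asymp(\log(p)/n)^{1/3}$, even when its threshold is chosen with knowledge of the true graph.

### 6.3 Parameter restrictions

The assumption printed in Section 3 of [2] cannot hold for both $\Delta$ and $-\Delta$, so we read it as the eigenvalue condition described in that paper's text. Theorem 1 of [2] then promises recovery when $Cd\log(p)/n\le\epsilon_S\le c\beta^2$. Theorem 3(a) contradicts this, because there $\beta^2\asymp d^{-4/3}\gg d^{-2}$ and $n$ may be arbitrarily large. The argument in [2] restricts attention to $\|\Delta\|_F\le1$, which excludes the fit on $A$.

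Two gaps remain. For $d^{-2/3}\ll\beta\lesssim d^{-1/2}$, Theorem 2 provides a stable graph with gains $O(d^{-2})$, but we have not shown that it is reached from the empty graph. In that range Corollary 1 gives only $n\gtrsim\beta^{-3}\log p$. At $\beta\asymp d^{-1/2}$ this is $d^{3/2}\log p$, against $d\log p$ for neighborhood greedy. Also, Theorem 1 covers all graphs, whereas the finite-sample guarantee requires chordality and a bound on the output degree or the component size.
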